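# "Double Ascent" without Independence: Sign Reversal and the Limits of Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Yang and Zhang (2024) show that the Sharpe ratio of the pseudoinverse portfolio rises a second time once the number of assets $N$ exceeds the sample size $T$. We keep the mean and covariance of their one-factor model, but let conditionally Gaussian idiosyncratic returns share a volatility that may depend on the factor. Let $N/T\to\rho$ and let $\theta$ be the squared clairvoyant Sharpe ratio. For $\rho>1$ and any positive factor strength, we find the exact range of limiting Sharpe ratios under vanishingly small perturbations of this kind. It reaches down to $-\sqrt{\theta(\rho-1)/(\theta+\rho)}$. We also find the best Sharpe ratio that any estimator can guarantee over the enlarged model, and it can fall short of their formula by an unbounded factor. Finally, for $\rho<1$ and unrestricted idiosyncratic covariance, we identify a sharp threshold for $\theta$. Below it, no function of the sample mean and covariance beats a coin toss in the worst case, although a jackknife portfolio still guarantees a positive Sharpe ratio.

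**Keywords:** Double Descent, Idiosyncratic Volatility, Mean-Variance Portfolio Optimization, Minimax Lower Bound, Random Matrix Theory

## 1 Introduction

Prediction error can fall again after a model becomes large enough to fit its training data exactly (Belkin et al., 2019). Lu, Yang and Zhang (2024), henceforth LYZ, find a counterpart in portfolio choice. They estimate the tangency portfolio by $\widehat\Sigma^{+}\widehat\mu$. In a one-factor market, its out-of-sample Sharpe ratio drops to zero at $N=T$ and then climbs again. The limit depends only on the ratio $\rho$, the squared clairvoyant Sharpe ratio $\theta$, and the factor strength $\phi$.

Both $\theta$ and $\phi$ are functions of the mean and covariance of returns. Is double ascent then a property of those two moments? If not, can a better estimator deliver it whenever the two moments are as assumed?

LYZ take idiosyncratic returns to be independent of one another and of the factor, whereas idiosyncratic volatilities are known to move together (Herskovic et al., 2016). We allow a common volatility that may depend on the factor. Both questions then have negative answers, and we obtain three sharp limits.

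First, the second ascent is unstable. We compute the exact set of limiting Sharpe ratios near the LYZ model. It is a single point for $\rho<1$. For every $\rho>1$ and $\phi>0$, it is an interval that contains negative values.

Second, no estimator restores the formula in general. The best guarantee over our model is $\theta(1+\phi)/\sqrt{\theta(1+\phi)^2+\rho}$, attained by a portfolio that ignores the sample covariance.

Third, the usual inputs to a portfolio optimizer can lose the sign of the risk premium. LYZ note that their formula for $\rho<1$ holds for any covariance matrix. With common volatility and an arbitrary idiosyncratic covariance, every rule based on $(\widehat\mu,\widehat\Sigma)$ fails in the worst case when $\theta$ is below an explicit threshold. A rule that also uses the individual observations succeeds for every $\theta$.

### 1.1 Contribution and Literature Review

The closest idea is due to Shamir (2022). He shows that when the dimension grows much faster than the sample size, minimum-norm regression weights observations by inverse noise variance and can therefore be inconsistent. Nagel (2025) finds implicit volatility timing in complex return forecasts. For $N<T$, El Karoui (2010) shows that elliptical returns change the Markowitz asymptotics, and Cattaneo, Jansson and Ma (2019) study leverage bias with many covariates and its jackknife correction. The reweighting of observations is thus known. To our knowledge, the exact range of the second ascent and the two bounds over whole classes of estimators are new.

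Bodnar and Parolya (2024) analyze the pseudoinverse under a general covariance matrix, with returns that are linear in independent shocks. Chang et al. (2026) show that, in the minimum variance problem, the pseudoinverse portfolio differs from the minimum-norm interpolator. The same distinction drives our sign reversal.

Pav (2014) and Da, Nagel and Xiu (2024) bound the Sharpe ratio available to an investor who must learn expected returns. Our last bound concerns a different loss, the one caused by compressing the data to two sample moments.

### 1.2 Organization

Section 2 sets up the problem, Section 3 states the results, Section 4 explains them, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Problem Setup

### 2.1 Market model

**Assumption 1 (High Dimensionality).** $N,T\to\infty$ and $N/T\to\rho\in(0,1)\cup(1,\infty)$.

**Assumption 2 (Common Volatility).** Excess returns are i.i.d. over time, with
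$$r_t=f_tu+s_ty_t .$$
Here $u\in\mathbb R^N$ is an unknown unit vector, and $y_t\sim\mathcal N(0,I_N)$ is independent of $(f_t,s_t)$. The law $P$ of $(f,s)$ does not depend on $N$. Under $P$, the volatility $s$ is bounded away from $0$ and $\infty$, $Es^2=1$, $Ef^4<\infty$ and $Ef>0$.

Write
$$m=Ef,\qquad \phi=\operatorname{Var}f,\qquad v=1+\phi,\qquad \theta=m^2/v .$$
Then $\mu=mu$, $\Sigma=I+\phi uu^\top$ and $\mu^\top\Sigma^{-1}\mu=\theta$. Up to units, these are the moments in LYZ. Idiosyncratic returns still have mean zero given the factor, and $s\equiv1$ gives the LYZ model with Gaussian noise. Let $\mathcal P(\theta,\phi)$ be the set of laws $P$ in Assumption 2 with the given $\theta$ and $\phi$.

### 2.2 Estimation strategies

A *rule* maps the data to a portfolio $w$, possibly at random. A *two-moment rule* uses the data only through the sample mean $\widehat\mu$ and the sample covariance $\widehat\Sigma$. Examples are $\widehat\Sigma^+\widehat\mu$ and ridge, lasso, principal component and constrained Markowitz portfolios, provided any tuning also uses only these inputs.

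The *jackknife portfolio* uses more:
$$w^{J}=\Big(\sum_t r_tr_t^\top\Big)^{-1}\sum_t\frac{r_t}{1-\ell_t},\qquad \ell_t=r_t^\top\Big(\sum_{t'} r_{t'}r_{t'}^\top\Big)^{-1}r_t .$$

### 2.3 Performance evaluation metrics

The out-of-sample Sharpe ratio is $SR[w]=w^\top\mu/\sqrt{w^\top\Sigma w}$, with $SR[0]=0$. It is unchanged by positive scaling, so we omit the risk normalization.

**Definition 1.** A rule *guarantees* level $g$ on a class of market sequences if $\Pr(SR[w]>g-\delta)\to1$ for every $\delta>0$ and every sequence in the class.

Our benchmark is Theorem 3 of LYZ. With $\Lambda=(\rho+\phi)/v$, it gives the limit
$$
SR_0=\begin{cases}\theta\sqrt{\dfrac{1-\rho}{\theta+\rho}},&\rho<1,\\[3mm]
\dfrac{\theta\sqrt{\rho(\rho-1)}}{\sqrt{\Lambda^4+\theta\rho\Lambda^2+\theta\phi^2(\rho-1)^2/v^2}},&\rho>1.\end{cases}\tag{1}
$$

## 3 Theoretical Results

### 3.1 Scenario 1: the mean and covariance of LYZ

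#### 3.1.1 The limiting Sharpe ratio

Let $x=f+sy_0$ be the return on the portfolio $u$, where $y_0$ is an independent standard normal variable. We define a period weight $d$, a factor exposure $e$ and a residual variance $q$.

For $\rho<1$, let $\gamma>0$ solve $E[(1+\gamma s^2)^{-1}]=1-\rho$, and set
$$d=\frac1{1+\gamma s^2},\qquad e=\frac{E[df]}{E[dx^2]},\qquad q=\gamma\,\frac{E[s^2d^2(1-ex)^2]}{E[s^2d^2]}.\tag{2}$$

For $\rho>1$, set $d=s^{-2}$, $\bar d=Ed$, $\epsilon=1/(\rho-1)$, $\bar x=E[dx]/\bar d$, $\xi=x-\bar x$, and
$$L=\rho-1+E[d\xi^2],\qquad \eta=\frac1{\bar d}-\frac{\bar x\,\xi}{L},\qquad h=(d+\epsilon\bar d)\eta,\qquad \bar h=\frac{E[dh]}{\bar d},$$
$$e=-\frac{E[d\xi h]}{L},\qquad q=\epsilon E[d(h-\bar h+e\xi)^2]+\epsilon^2\big(E[d^2]+\epsilon\bar d^{\,2}\big)E[d\eta^2].\tag{3}$$

**Theorem 1 (Sharpe ratio).** *Under Assumptions 1 and 2, in probability,*
$$SR[\widehat\Sigma^+\widehat\mu]\to SR(P,\rho):=\frac{me}{\sqrt{ve^2+q}} .$$
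*When $s\equiv1$, this equals $SR_0$.*

Even mild volatility variation can reverse the sign. In the next example, idiosyncratic risk is slightly higher when the factor does badly.

**Corollary 1.** *Fix $\theta>0$ and any $\delta\in(0,1)$. Let $J=\pm1$ be a fair sign, and let $P$ be the law of $f=\sqrt{\theta(1+\phi)}+\sqrt\phi\,J$ and $s^2=1-\delta J$.*

*(a) For each $\phi>0$, $SR(P,\rho)<0$ for all large $\rho$.*

*(b) If $\rho\to\infty$ with $\sqrt\rho\ll\phi\ll\rho$, then $SR_0\to\sqrt\theta$ but $SR(P,\rho)\to-\sqrt\theta$.*

In part (b), formula (1) predicts the best Sharpe ratio in the market, and the portfolio earns the worst.

**Remark 1.** For $\rho<1$, the sign can change at any prescribed points $\rho_1<\dots<\rho_k$. Let $s$ take $k+1$ distinct values $s_{(i)}$. By partial fractions, $f$ can be chosen as a function of $s$ so that
$$E\frac{f}{1+\gamma s^2}=\frac{\prod_j\big(1-\gamma/\gamma(\rho_j)\big)}{\prod_i\big(1+\gamma s_{(i)}^2\big)} .$$
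Since $\gamma(\rho)$ is strictly increasing, the curve can have arbitrarily many ascents before $N$ reaches $T$.

#### 3.1.2 The exact range near the LYZ model

Write $P_n\to P_0$ if the laws can be coupled so that $E(f_n-f_0)^4+E(s_n-s_0)^4\to0$. The limit in $n$ is taken after the limit in $N$ and $T$.

**Theorem 2 (Range under small perturbations).** *Let $\theta,\phi>0$, and let $P_0\in\mathcal P(\theta,\phi)$ have $s\equiv1$. Consider all limit points of $SR(P_n,\rho)$ along sequences $P_n\to P_0$ in $\mathcal P(\theta,\phi)$. For $\rho<1$, the only one is $SR_0$. For $\rho>1$, they form exactly the interval*
$$\left[-\sqrt{\frac{\theta(\rho-1)}{\theta+\rho}},\ \ \max\left\{SR_0,\sqrt{\frac{\theta(\rho-1)}{\rho}}\right\}\right].$$

The left endpoint does not depend on $\phi$, so a strong factor gives no protection against these perturbations. Large perturbations cannot do much more harm. The inequality $\widehat\mu^\top\widehat\Sigma^+\widehat\mu\ge0$ gives $me+\sqrt{\rho q}\ge0$, and hence $SR(P,\rho)\ge-\sqrt{\theta\rho/(\theta+\rho)}$ for every $P$.

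#### 3.1.3 The best guarantee of any estimator

**Theorem 3 (Minimax Sharpe ratio).** *Let $\theta>0$ and $\phi\ge0$. Under Assumptions 1 and 2, the largest level that any rule guarantees over all $P\in\mathcal P(\theta,\phi)$ and all sequences of unit vectors $u$ is*
$$SR_*=\frac{\theta(1+\phi)}{\sqrt{\theta(1+\phi)^2+\rho}} .$$
*It is attained by $w=\widehat\mu$. The upper bound holds even for rules that know $P$.*

At fixed $\theta$ and $\phi$, this value decreases in $\rho$, with no valley and no second ascent. If $\rho>2$, $\phi=\rho-2$ and $\theta\to0$, then $SR_0/SR_*\to\rho/(4\sqrt{\rho-1})$, which is unbounded in $\rho$. No estimator can therefore guarantee a universal positive fraction of (1).

### 3.2 Scenario 2: unrestricted idiosyncratic covariance

Fix $\rho<1$ and the law of $s$. Let $\mathcal M(\theta)$ be the class of market sequences
$$r_t=B_N\{(f_t+\alpha_N)u+s_ty_t\},$$
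where $B_N$ is invertible, $\alpha_N\to0$, and $P\in\bigcup_\phi\mathcal P(\theta,\phi)$ has the given law of $s$. These are one-factor markets with arbitrary idiosyncratic covariance and $\mu^\top\Sigma^{-1}\mu\to\theta$. With $d$ as in (2), define
$$\theta_c=\frac{\operatorname{Var}d}{(1-\rho)^2}.$$
This number is positive unless $s$ is constant.

**Theorem 4 (Sharp threshold for two-moment rules).** *Suppose Assumption 1 holds with $\rho<1$.*

*(a) If $\theta>\theta_c$, then $\widehat\Sigma^{-1}\widehat\mu$ guarantees a positive level on $\mathcal M(\theta)$.*

*(b) If $0<\theta<\theta_c$, then for every two-moment rule there is a sequence in $\mathcal M(\theta)$ along which*
$$\limsup\Pr(SR[w]>0)\le\tfrac12 .$$
*Moreover, for distinct $\theta,\theta'\in(0,\theta_c)$, no function of $(\widehat\mu,\widehat\Sigma)$ estimates the clairvoyant Sharpe ratio consistently on $\mathcal M(\theta)\cup\mathcal M(\theta')$.*

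*(c) For every $\theta>0$, the jackknife portfolio guarantees a positive level on $\mathcal M(\theta)$.*

The threshold can be economically large. Let $\rho=1/2$, and let volatility be twice as high in half of the periods as in the others. Then $d\in\{1/3,2/3\}$ and $\sqrt{\theta_c}=1/3$. With monthly data, this is an annualized Sharpe ratio of $1.15$.

**Remark 2.** The markets in part (b) contain an asset that is almost replicated by the others. Their condition number $\kappa$ can be chosen with $\kappa/T\to\infty$ arbitrarily slowly. This order is necessary, because Chebyshev's inequality gives $\Pr(SR[\widehat\mu]\le0)\le\kappa/(T\mu^\top\Sigma^{-1}\mu)$.

## 4 Explanation: Period Weights and Inductive Bias

When $N<T$, the optimizer uses the many assets to hedge in sample, and the hedge absorbs volatile periods more fully than quiet ones. Period $t$ keeps the weight $d_t$. The factor is therefore judged by $E[df]$ instead of $Ef$. The threshold $\theta_c$ marks where the Cauchy–Schwarz inequality forces these two numbers to share a sign. The jackknife undoes the weights, since $1-\ell_t\approx d_t$.

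When $N>T$, let $R$ be the $T\times N$ data matrix. The proof of Theorem 1 shows that, up to a positive scale,
$$\widehat\Sigma^+\widehat\mu=\arg\min\{|w|:\ Rw=c\mathbf 1-\zeta\ \text{ for some }c\in\mathbb R\},\tag{4}$$
where $\zeta\propto(RR^\top)^{-1}\mathbf 1$ has average one. This differs from the description in Section 4.2 of LYZ, where the fitted return is constant. For large $\rho$ and $\phi\ll\rho$, $\zeta_t$ is close to $s_t^{-2}/Es^{-2}$. The portfolio is thus built to pay off when idiosyncratic volatility is high, and it shorts a factor that does badly at such times.

## 5 Conclusion and Future Work

The second ascent depends on more than the mean and covariance of returns. Once a common volatility is allowed, Theorem 2 gives its exact range near the LYZ model, and Theorem 3 gives the best guarantee that replaces it. Theorem 4 shows when the two sample moments are themselves the obstacle.

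These are worst-case results, and we make no claim about the LYZ data. Two questions remain open: the exact minimax value of two-moment rules above $\theta_c$, and that value under a bounded condition number.

---

# Supplementary Material: Proofs

## A.1 Notation and two lemmas

Rotate so that $u$ is the first coordinate vector. Then $R=[x,Z]$ with $Z=\operatorname{diag}(s_t)Y$, where $Y$ is a $T\times(N-1)$ standard Gaussian matrix independent of $(x_t,s_t)_{t\le T}$. For $w=(w_1,w_\perp)$,
$$SR[w]=\frac{mw_1}{\sqrt{vw_1^2+|w_\perp|^2}},\tag{A.1}$$
where $|\cdot|$ is the Euclidean norm.

On $\mathbb R^T$ we use $\langle a,b\rangle=a^\top b/T$ and its norm $\|\cdot\|$. A vector is *regular* if $a_t=a(x_t,s_t)$ for a fixed square-integrable function $a$. For regular vectors, $\langle a,b\rangle\to E[ab]$ and $\max_ta_t^2/T\to0$. All random limits are in probability.

We use four standard facts.

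- **(F1)** The singular values of a $p\times n$ standard Gaussian matrix, $p\ge n$, lie within $\sqrt n+\tau$ of $\sqrt p$ with probability at least $1-2\exp(-\tau^2/2)$ (Davidson and Szarek, 2001).
- **(F2)** If $y\sim\mathcal N(0,I_n)$, $n=O(T)$, $\|M\|_{op}=O(1)$ and $\delta>0$, then $\Pr(|y^\top My-\operatorname{tr}M|>\delta T)$ is exponentially small in $T$ (Rudelson and Vershynin, 2013).
- **(F3)** For $\rho>1$ and $W=YY^\top/T$, the limits of $T^{-1}\operatorname{tr}W^{-j}$ for $j=1,2,3$ are $1/(\rho-1)$, $\rho/(\rho-1)^3$ and $\rho(\rho+1)/(\rho-1)^5$. This follows from the Marčenko–Pastur law (Bai and Silverstein, 2010) and (F1).
- **(F4)** Let $g$ be uniform on the unit sphere of a subspace of $\mathbb R^T$ of bounded codimension. If $a$ and $M$ are independent of $g$ and bounded in norm, then $\langle g,a\rangle\to0$ and $\langle g,Mg\rangle-T^{-1}\operatorname{tr}M\to0$. This follows from (F2) by normalizing a Gaussian vector.

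**Lemma 1.** *Let $\rho<1$, $C=Z^\top Z/T$, $\Pi=I-ZC^{-1}Z^\top/T$ and $\Gamma=ZC^{-2}Z^\top/T$. Then $\max_t|\Pi_{tt}-d_t|\to0$, and for regular $a,b$,*
$$\langle a,\Pi b\rangle\to E[dab],\qquad \langle a,\Gamma b\rangle\to\gamma\frac{E[s^2d^2ab]}{E[s^2d^2]} .$$

*Proof.* We use a leave-one-out argument, as in El Karoui (2010). Let $z_t$ be row $t$ of $Z$ and $C_t=C-z_tz_t^\top/T$. By (F1), all $\|C_t^{-1}\|_{op}$ are bounded by one constant with probability tending to one.

Put $\gamma_j=T^{-1}\operatorname{tr}C^{-j}$ for $j=1,2$. The matrix $C_t^{-j}-C^{-j}$ has rank at most two, so (F2) gives $z_t^\top C_t^{-j}z_t/T=s_t^2\gamma_j+o_p(1)$ uniformly in $t$. By the Sherman–Morrison formula, again uniformly,
$$\Pi_{tt}=(1+s_t^2\gamma_1)^{-1}+o_p(1),\qquad \Gamma_{tt}=\Pi_{tt}^2s_t^2\gamma_2+o_p(1).$$
The identity $\operatorname{tr}\Pi=T-N+1$ and monotonicity give $\gamma_1\to\gamma$. The identity $\operatorname{tr}\Gamma=T\gamma_1$ then gives $\gamma_2\to\gamma/E[s^2d^2]$. So the diagonal terms have the stated limits.

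Let $M$ be $\Pi$ or $\Gamma$. Multiplying the rows of $Z$ by independent fair signs preserves the joint law and multiplies $M_{tt'}$ by the two signs. Averaging over these signs, the off-diagonal part of $\langle a,Ma\rangle$ has second moment at most
$$2T^{-2}\sum_{t,t'}a_t^2a_{t'}^2M_{tt'}^2\le2\|M\|_{op}^2\|a\|^2\max_ta_t^2/T\to0 .$$
Polarization completes the proof. ∎

**Lemma 2.** *Let $\rho>1$, $D=\operatorname{diag}(s_t^{-2})$ and $\Delta=(\rho-1)W^{-1}-I$. For regular $a,b$ and $j=1,2$,*
$$\langle a,\Delta b\rangle\to0,\qquad \langle a,\Delta D^j\Delta b\rangle\to\epsilon E[d^j]E[ab],\qquad\langle b,\Delta D\Delta D\Delta b\rangle\to2\epsilon^2\bar d^{\,2}E[b^2].$$

*Proof.* Condition on $(x_t,s_t)_t$. The matrix $\Delta$ is orthogonally invariant and, by (F1), bounded in norm. By (F3), the normalized traces of $\Delta,\Delta^2,\Delta^3$ tend to $0,\epsilon,2\epsilon^2$. By (F4) and polarization, $\langle a,\Delta^ib\rangle$ tends to these numbers times $E[ab]$, for $i=1,2,3$.

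We may assume $E[b^2]>0$. Let $g=\Delta b$. Its component along $b$ vanishes asymptotically, and its component in $b^\perp$ has a uniform direction. So (F4) gives $\langle g,D^jg\rangle\to E[d^j]\,\epsilon E[b^2]$, and polarization gives the second claim.

Now condition on $g$ as well. The law of $\Delta$ is invariant under conjugation by rotations that fix $b$ and $g$. By the first two claims, $g'=Dg-\bar dg$ lies within $o_p(1)$ of $\{b,g\}^\perp$. Hence (F4) gives $\langle g',\Delta g'\rangle\to0$ and $\langle g',\Delta g\rangle\to0$. Therefore $\langle Dg,\Delta Dg\rangle=\bar d^{\,2}\langle b,\Delta^3b\rangle+o_p(1)$. ∎

## A.2 Proofs for Theorem 1 and Corollary 1

### Case $\rho<1$

Regress a vector $g$ on $R$. The coefficient vector $w$ satisfies
$$w_1=\frac{\langle x,\Pi g\rangle}{\langle x,\Pi x\rangle},\qquad |w_\perp|^2=\langle g-w_1x,\Gamma(g-w_1x)\rangle .$$
If $g$ is regular, Lemma 1 gives
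$$w_1\to e_g=\frac{E[dgx]}{E[dx^2]},\qquad|w_\perp|^2\to q_g=\gamma\frac{E[s^2d^2(g-e_gx)^2]}{E[s^2d^2]}.\tag{A.2}$$
These limits are unchanged if $g$ or $x$ is perturbed by $o_p(1)$ in norm. The portfolio $\widehat\Sigma^{-1}\widehat\mu$ is a positive multiple of the coefficient vector for $g=\mathbf 1$ (Britten-Jones, 1999). Now apply (A.1).

### Case $\rho>1$

Let $H=I-\mathbf 1\mathbf 1^\top/T$ and normalize $\widehat\Sigma=R^\top HR/T$. Put $K=RR^\top/T$ and $\zeta=K^{-1}\mathbf 1/\langle\mathbf 1,K^{-1}\mathbf 1\rangle$. Since $\mathbf 1-\zeta$ has average zero,
$$\widehat\mu=(HR)^\top(\mathbf 1-\zeta)/T+R^\top\zeta/T .$$
The last term lies in $\ker\widehat\Sigma$, because $HK\zeta=0$. So $w=\widehat\Sigma^+\widehat\mu=(HR)^+(\mathbf 1-\zeta)$, which is (4). The constant in (4) satisfies
$$c=1+\widehat\mu^\top\widehat\Sigma^+\widehat\mu\ge1.\tag{A.3}$$

Let $A=D^{1/2}(I+\Delta)D^{1/2}$, so that $(ZZ^\top/T)^{-1}=\epsilon A$. The Sherman–Morrison formula gives
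$$K^{-1}\mathbf 1=\epsilon A\Big(\mathbf 1-\frac{\langle x,A\mathbf 1\rangle}{\rho-1+\langle x,Ax\rangle}\,x\Big).$$
By Lemma 2, $\langle a,Ab\rangle\to E[dab]$ for regular $a,b$. The function $1-xE[dx]/(\rho-1+E[dx^2])$ is a positive multiple of $\eta$, and $E[d\eta]=1$. Hence $\|\zeta-A\eta\|\to0$.

Given $(c,w_1)$, the smallest feasible value of $|w_\perp|^2$ in (4) is $\epsilon\langle g,Ag\rangle$, where $g=c\mathbf 1-w_1x-\zeta$. Up to $o_p(1)$, we have $D^{1/2}g=a-D\Delta b$ with the regular vectors $a=\sqrt d\,(c-w_1x-d\eta)$ and $b=\sqrt d\,\eta$. Expanding and using Lemma 2,
$$\langle g,Ag\rangle\to E[a^2]-2\epsilon\bar dE[ab]+\big(\epsilon E[d^2]+2\epsilon^2\bar d^{\,2}\big)E[b^2].$$
So $(c,w_1)$ minimizes a quadratic polynomial whose coefficients converge to those of
$$w_1^2+\epsilon E[d(c-w_1x-h)^2]+\epsilon^2\big(E[d^2]+\epsilon\bar d^{\,2}\big)E[d\eta^2].\tag{A.4}$$
This polynomial is strictly convex, so the minimizers converge. Denote its minimizer by $(c,e)$ and put $k=c-ex-h$. The first-order conditions are
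$$E[dk]=0,\qquad\epsilon E[dkx]=e.\tag{A.5}$$
They give $e=-E[d\xi h]/L$ and $k=-(h-\bar h+e\xi)$. Thus $w_1\to e$ and $|w_\perp|^2\to q$, and (A.1) gives the limit.

### The case $s\equiv1$

For $\rho<1$, we have $\gamma=\rho/(1-\rho)$, $e=m/(v+m^2)$ and $q=\gamma/(1+\theta)$. For $\rho>1$, we have $L=\rho+\phi$ and
$$e_0=\frac{\rho mv}{(\rho-1)L^2},\qquad q_0=\frac{\rho^2m^2v}{(\rho-1)L^4}+\frac{\rho}{(\rho-1)^3}\Big(1+\frac{m^2v}{L^2}\Big).$$
Substitution gives (1) in both cases. ∎

### Corollary 1

In both parts, $\phi=o(\rho)$ and $\phi$ is bounded away from zero. Both $|\bar x|$ and $(E\xi^2)^{1/2}$ are $O(\sqrt\phi)$. So $L\sim\rho$, and $h=d/\bar d+o(1)$ in $L^2$.

Direct calculation gives $E[dJ]=\delta\bar d$ and $E[d^2\xi]=\delta\bar d\sqrt\phi$. Hence
$$e=-(\delta+o(1))\frac{\sqrt\phi}{\rho},\qquad q=O(1/\rho).$$
This proves (a). In (b), $ve^2\asymp\phi^2/\rho^2\gg q$, so $SR(P,\rho)\to-\sqrt\theta$. Also $\Lambda=o(\sqrt\rho)$ and $\phi/v\to1$, so $SR_0\to\sqrt\theta$. ∎

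## A.3 Proof for Theorem 2

We suppress the index $n$. Under the coupling, $s\to1$ and $x\to f_0+y_0$ in $L^4$.

For $\rho<1$, we get $\gamma\to\rho/(1-\rho)$. The variables $d$ and $s^2d^2$ are uniformly bounded and converge in probability. Every expectation in (2) therefore converges to its value under $P_0$.

Now let $\rho>1$. Choose events $G=G_n$ with $\Pr(G)\to1$ on which $d\to1$ uniformly. Jensen's inequality gives $\bar d\ge1$. After passing to a subsequence, $E[d^2]/\bar d^{\,2}$ either diverges or is bounded. Steps 1 and 2 treat these cases.

**Step 1: the ratio diverges.** From the definition of $h$ and the last term of $q$ in (3),
$$E[h^2;G]=O(\bar d^{\,2})E[d\eta^2]=o(q).$$
The first term of $q$ gives $\epsilon E[k^2;G]\le(1+o(1))q$. Since $c-ex=k+h$,
$$q\ge(1-o(1))\,\epsilon E[(c-ex)^2;G]=(1-o(1))\,\epsilon\big[(c-em)^2+ve^2\big].$$
The equality holds because the Gram matrix of $(1,x)$ on $G$ converges to a positive definite matrix.

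If $e\ge0$, it follows that $SR(P_n,\rho)^2\le\theta/(1+\epsilon)+o(1)=\theta(\rho-1)/\rho+o(1)$.

If $e<0$, then (A.3) gives $(c-em)^2\ge e^2m^2$. Hence
$$SR(P_n,\rho)^2\le\frac{\theta}{1+\epsilon(1+\theta)}+o(1)=\frac{\theta(\rho-1)}{\theta+\rho}+o(1).$$

**Step 2: the ratio is bounded.** By Cauchy–Schwarz, $E[d;G^c]=o(\bar d)$. So $\bar d\to1$ and $E[d^2]$ is bounded. Since $x^4$ is uniformly integrable, Cauchy–Schwarz also gives
$$E[d(1+x^2);G^c]\to0 .$$
Thus $\bar x\to m$ and $L\to\rho+\phi$.

By Cauchy–Schwarz and $\epsilon E[dk^2]\le q$, the event $G^c$ contributes $o(\sqrt q)$ to each equation in (A.5). What remains is a linear system in $(c,e)$ whose coefficients converge to those of the invertible system for $P_0$. Therefore
$$(c,e)=(c_0,e_0)+o(1+\sqrt q).$$
Along a subsequence with $q\to\infty$, the Sharpe ratio tends to zero. Along one with $q$ bounded, $(c,e)\to(c_0,e_0)$, and Fatou's lemma gives $\liminf q\ge q_0$. Since $e_0>0$, all limit points lie in $[0,SR_0]$.

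Steps 1 and 2 place every limit point in the stated interval.

**Step 3: the endpoints are attained.** Fix $p>0$ with $mp\ne\rho+\phi$. On an event $F$ of probability $n^{-3}$, independent of $f_0$, set $f=m+p$ and $s=n^{-2}$. Off $F$, let $f$ be an increasing affine function of $f_0$ and let $s$ be constant, chosen to restore $Ef$, $\operatorname{Var}f$ and $Es^2$. This is possible for large $n$ because $\phi>0$, and it gives $P_n\to P_0$.

Here $E[d;F]=n$ and $E[d;F^c]\to1$. Consequently
$$m+p-\bar x=\frac{p+o(1)}{n},\qquad L\to L_*=\rho+\phi+p^2 .$$
Put $\psi=1-(m+p)p/L_*=(\rho+\phi-mp)/L_*$, which is nonzero. On $F$,
$$\xi=\frac{p+o(1)}n+\frac{y_0}{n^2},\qquad \eta=\frac{\psi+o(1)}{n}+O(n^{-2})\,y_0,$$
with deterministic coefficients. Off $F$, $|h|=O(n)(1+|x|)$. So there are constants $\psi_n\to\psi$ with
$$E\big[d(n^{-3}h-\psi_n\mathbf 1_F)^2\big]\to0 .$$
We also have $E[d\xi;F]\to p$ and $\min_cE[d(\mathbf 1_F-c)^2]=E[d;F]E[d;F^c]/\bar d\to1$. Hence
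$$n^{-3}e\to-\psi p/L_*,\qquad n^{-6}E[d(h-\bar h)^2]\to\psi^2 .$$

At the minimizer, the first two terms of (A.4) sum to $\epsilon\{E[d(h-\bar h)^2]-Le^2\}$. The third term is $O(n^5)$, since $E[d^2]=O(n^5)$ and $E[d\eta^2]\le1/\bar d+\bar x^2/L$. Thus $n^{-6}(e^2+q)\to\epsilon\psi^2(\rho+\phi)/L_*$, and
$$SR(P_n,\rho)\to-\operatorname{sign}(\psi)\,mp\sqrt{\frac{\rho-1}{\rho vp^2+(\rho+\phi)^2}} .$$

As $p\uparrow(\rho+\phi)/m$, this tends to $-\sqrt{\theta(\rho-1)/(\theta+\rho)}$. As $p\to\infty$, it tends to $\sqrt{\theta(\rho-1)/\rho}$. A diagonal argument makes both values limit points. The constant sequence gives $SR_0$.

**Step 4: the interior is attained.** Take sequences $P_n$ and $P_n'$ for the two endpoints. The mixtures $\lambda P_n+(1-\lambda)P_n'$ belong to $\mathcal P(\theta,\phi)$ and converge to $P_0$ uniformly in $\lambda\in[0,1]$. By (3), the limiting Sharpe ratio is continuous in $\lambda$. The intermediate value theorem finishes the proof. ∎

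## A.4 Proof for Theorem 3

For every $P$, we have $u^\top\widehat\mu\to m$ and $|\widehat\mu_\perp|^2\to\rho$. By (A.1),
$$SR[\widehat\mu]\to\frac{m^2}{\sqrt{vm^2+\rho}}=SR_* .$$

For the upper bound, let $s^2$ take at most two positive values, with mean $1$ and variance $\phi/m^2$, and put $f=ms^2$. This law belongs to $\mathcal P(\theta,\phi)$. Returns are then a normal variance-mean mixture (Barndorff-Nielsen et al., 1982), with density
$$\exp(m\,u^\top r)\;E\Big[(2\pi s^2)^{-N/2}\exp\Big(-\frac{|r|^2}{2s^2}-\frac{m^2s^2}{2}\Big)\Big].$$
The second factor does not involve $u$. Under the uniform prior on the sphere, the posterior density of $u$ is therefore proportional to $\exp(mT\,u^\top\widehat\mu)$.

For $w\ne0$, we have $SR[w]=m\tau/\sqrt{1+\phi\tau^2}$ with $\tau=u^\top w/|w|$, and this increases in $\tau$. Fix $g>SR_*$. The set of $u$ with $SR[w]>g$ is a spherical cap, possibly empty, centered at $w/|w|$. Its area does not depend on $w$.

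Among sets of a given area, a superlevel set of the posterior density has the greatest posterior mass. That set is the cap centered at $\widehat\mu/|\widehat\mu|$. So for every rule, averaging over $u$,
$$\Pr(SR[w]>g)\le\Pr(SR[\widehat\mu]>g)\to0 .$$
For each $N$, choose a $u$ at which the probability is at most its average. ∎

## A.5 Proof for Theorem 4

### Parts (a) and (c)

Both portfolios transform as $w\mapsto B_N^{-\top}w$, so we may take $B_N=I$. The shift $\alpha_N$ does not affect (A.2).

The plug-in portfolio corresponds to $g=1$. The jackknife is the regression of $g_t=1/(1-\ell_t)$ on $R$, and
$$1-\ell_t=\Pi_{tt}-\frac{(\Pi x)_t^2}{T\langle x,\Pi x\rangle},\qquad(\Pi x)_t=\Pi_{tt}\,(x_t-z_t^\top b_{-t}).$$
Here $b_{-t}$ is the coefficient from regressing $x$ on $Z$ without period $t$. By (F1), $\max_t|b_{-t}|=O_p(1)$. Since $b_{-t}$ is independent of row $t$ of $Y$, we get $\max_t|z_t^\top b_{-t}|=O_p(\sqrt{\log T})$. Lemma 1 now gives $\max_t|1-\ell_t-d_t|\to0$. So (A.2) applies to the jackknife with $g=1/d$.

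In both cases the limiting Sharpe ratio is $\sqrt\theta\,\sqrt v\,e_g/\sqrt{ve_g^2+q_g}$. Since $\gamma s^2d\le1$ and $e_g$ minimizes $E[d(g-ex)^2]$ over $e$,
$$q_g\le E[dg^2]/E[s^2d^2].$$
This bound depends only on $\rho$ and the law of $s$. It remains to bound $\sqrt v\,e_g$ from below, using $E[dx^2]\le v(1+\theta)$.

For $g=1$, Cauchy–Schwarz gives $E[df]\ge(1-\rho)(m-\sqrt{\phi\theta_c})$. When $\theta>\theta_c$, therefore,
$$\sqrt v\,e_g\ge\frac{(1-\rho)(\sqrt\theta-\sqrt{\theta_c})}{1+\theta}>0 .$$
For $g=1/d$, we have $E[dgx]=m$, so $\sqrt v\,e_g\ge\sqrt\theta/(1+\theta)>0$.

### Part (b)

**Step 1: a factor with zero weighted mean.** Put
$$\phi=\frac{\theta}{\theta_c-\theta},\qquad m=\sqrt{\phi\theta_c},\qquad f=m-\sqrt\phi\,\frac{d-Ed}{\sqrt{\operatorname{Var}d}} .$$
This law belongs to $\mathcal P(\theta,\phi)$, and $E[df]=0$.

Regress $x$ on $(\mathbf 1,Z)$. Let $\widehat a$ be the intercept, $\widehat b$ the slope vector and $\widehat\nu$ the norm $\|\cdot\|$ of the residual. By Lemma 1,
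$$\widehat a=\frac{\langle\mathbf 1,\Pi x\rangle}{\langle\mathbf 1,\Pi\mathbf 1\rangle}\to0,\qquad\widehat\nu\to\nu=E[dx^2]^{1/2}>0,\qquad|\widehat b|=O_p(1).$$
Choose $\delta_N\to0$ so slowly that $\widehat a/\delta_N\to0$. When two values of $\theta$ are compared, use one such sequence for both. Choose also any $\lambda_N>0$ with $\lambda_N\sqrt N\to0$.

**Step 2: a prior on markets.** For a sign $\sigma=\pm1$, draw independently
$$\alpha\sim\mathrm{Unif}[-\nu\delta_N,\nu\delta_N],\qquad\omega\sim\mathrm{Unif}[-1,1],\qquad\beta\sim\mathcal N(0,I_{N-1}/N).$$
Put $\lambda=\lambda_N\exp(\omega)/\nu$, and let the observed returns be
$$r_t=\big(\sigma\lambda(x_t+\alpha)+\beta^\top z_t,\ z_t\big).$$
Every sequence of such parameter values defines a member of $\mathcal M(\theta)$. Its mean vector is $(\sigma\lambda(m+\alpha),0,\dots,0)$. For large $N$, therefore,
$$SR[w]>0\iff\sigma w_1>0.\tag{A.6}$$

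**Step 3: the sample moments reveal neither $\sigma$ nor $\theta$.** The pair $(\widehat\mu,\widehat\Sigma)$ is determined by $Z$ together with the intercept, slopes and residual norm from regressing the first asset on $(\mathbf 1,Z)$. These equal $\sigma\lambda(\widehat a+\alpha)$, $\beta+\sigma\lambda\widehat b$ and $\lambda\widehat\nu$. So the sample moments are a fixed function of
$$U=\Big(Z,\ \ \frac{\sigma(\widehat a+\alpha)}{\widehat\nu},\ \ \omega+\log\frac{\widehat\nu}{\nu},\ \ \beta+\sigma\lambda\widehat b\Big).$$

Condition on $(x,Z)$.

- The second entry is uniform on an interval with center $o_p(\delta_N)$ and half-width $(1+o_p(1))\delta_N$.
- The third is independent of it and uniform on $[-1,1]$ shifted by $o_p(1)$.
- Given these two, the fourth is $\mathcal N(0,I/N)$ shifted by a vector of length $o_p(N^{-1/2})$, uniformly in $\omega$.

By bounded convergence, the law of $U$ is within $o(1)$ in total variation of
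$$\operatorname{Law}(Z)\otimes\mathrm{Unif}[-\delta_N,\delta_N]\otimes\mathrm{Unif}[-1,1]\otimes\mathcal N(0,I/N).$$
This law depends on neither $\sigma$ nor $\theta$.

**Step 4: conclusion.** Let $\sigma$ be a fair sign. By Step 3 and (A.6), every two-moment rule has $\Pr(SR[w]>0)\le1/2+o(1)$ on average over the prior. For each $N$, choose parameters at which the probability is at most this average. This gives the required sequence.

For distinct $\theta,\theta'<\theta_c$, Step 3 shows that the two average error probabilities of any test based on the sample moments sum to at least $1-o(1)$. Selecting parameters in the same way gives a sequence in each class with this property. Thresholding a consistent estimator would contradict it.

Finally, $|\beta|\le2$ with probability tending to one, so the parameters can be selected with this restriction. Then $\|B_N\|_{op}=O(1)$ and $\|B_N^{-1}\|_{op}=O(1/\lambda_N)$. The condition number of $\Sigma$ is $O(\lambda_N^{-2})$, as claimed in Remark 2. ∎
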